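# How Many Gene Trees Are Needed to Find the Hybrid of a Small Level-1 Blob?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-step methods for level-1 network inference estimate a tree of blobs and then resolve each blob. Dai and Molloy showed that the second step is easy for blobs of degree at least five, and suggested that the difficulty lies in the first. We ask what the remaining blobs, triangles and 4-cycles, cost, and we find the opposite ranking.

We consider error-free gene tree topologies generated by the network multispecies coalescent on a binary level-1 network with $n\ge 7$ species and a known outgroup. Suppose that non-reticulation cycle edges have length at least $f$, that inheritance proportions are at least $\gamma$, and that a certain discordant pattern has probability at least $\tau$ at each small blob. The last condition requires two samples in one block of each 4-cycle and in both lower blocks of each triangle. For $f,\tau,\epsilon$ below absolute constants, we prove that, given the tree of blobs,
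$$\Theta\!\left(\frac{\log(n/\epsilon)}{\tau\gamma^2f^4}\right)$$
gene trees are necessary and sufficient to detect all triangles and locate the hybrids of all small blobs with probability $1-\epsilon$. When cut edges have length at least 1, as they do in our hard instances, the tree of blobs and the rest of the topology need only $O(\gamma^{-2}f^{-2}\log(n/\epsilon))$ gene trees.

The upper bound comes from two sign tests that need no genericity assumption. The lower bound holds for every method, even with rooted topologies and any number of samples per species. Moreover, the $f^{-4}$ barrier applies to every small blob whose cycle edges have length at most $f$ and whose cut edges have length at least 2.

**Keywords and phrases** Phylogenetic Networks, Network Multispecies Coalescent, Sample Complexity, Hybrid Ancestry

## 1 Introduction

Under the Network Multispecies Coalescent (NMSC) [18], gene trees disagree because of both hybridization and incomplete lineage sorting. A convenient way to infer a level-1 network from them, used by NANUQ+ [2], is to estimate the tree of blobs (TOB) and then recover the circular order and hybrid of each blob. Dai and Molloy [8] recently gave a fast, consistent method, NetCS, for the second step. Their results point to the TOB as the main obstacle.

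NetCS reconstructs blobs of degree at least five, and networks with blobs of degree four were removed from its end-to-end benchmark. The reason is that one taxon per block does not reveal the hybrid of a smaller blob [4]. Yet small blobs represent gene flow between close relatives. They also matter as much as large blobs for hybrid ancestry, the quantity that the pipelines in [8] predicted poorly.

Small blobs are partly identifiable when blocks contain more than one sample. Building on [14, 4], Allman et al. [1] showed that quartet concordance factors (qCFs) identify the hybrid of a 4-cycle for generic parameters when there are at least five taxa. They also showed that qCFs can detect triangles but fail to orient them on a parameter set of positive measure. Cummings et al. [6] use quintets to study generic identifiability of roots and triangles in five-taxon networks. Five-taxon site patterns have been used to infer the direction of gene flow [12, 10], and triangles have been studied under substitution models [7].

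None of the results above on gene trees says how many genes are needed. For species trees with shortest branch $f$, order $f^{-2}\log n$ genes suffice [13]. To our knowledge, no finite-sample upper or lower bound is known for the hybrid of a small blob.

This leads us to ask whether a small blob, given the true TOB, can be resolved from as few genes as the TOB itself. It cannot. Under the assumptions of Section 2, and as $f\to0$, small hybrids cost order $f^{-4}$ genes. When cut edges have length at least 1, the rest of the topology costs at most order $f^{-2}$. We determine the dependence on all parameters of the problem up to a constant factor.

The explanation is that, to first order in $f$, gene tree topologies depend only on the expected length of the path that two lineages share. Xu and Ané [17] showed that average distances miss triangles and the hybrids of 4-cycles, and our hard instances are rooted versions of their equivalences. We show that the second-order signal is never larger than order $\gamma f^2$, however many lineages are sampled, and that two simple statistics capture it.

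Section 2 gives the background. Section 3 presents the tests and their sample complexity. Section 4 proves the lower bounds, and Section 5 discusses limitations.

## 2 Background

**Networks.** Throughout, $N$ is a rooted binary network without parallel edges on $n$ species. It is *level-1*: its undirected cycles are vertex-disjoint. Each cycle has one *hybrid* vertex, entered by two *reticulation edges* with inheritance proportions $g\in(0,1)$ and $\bar g=1-g$. One child of the root is a known outgroup species. Edge lengths are in coalescent units and are positive, except that reticulation edges may have length zero. A species has *hybrid ancestry* if it descends from a hybrid vertex.

**Blobs and Blocks.** Contracting every cycle and unrooting gives the TOB. A cycle with $m$ vertices is an *$m$-blob*, and it is *small* if $m=3$ (a *triangle*) or $m=4$. A degree-3 vertex of the TOB is thus either a tree vertex or a triangle.

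Each species contributes one or more *samples* to every gene tree. Deleting an internal vertex of the TOB partitions the samples into *blocks*, each attached by a cut edge. The block containing the outgroup is *upper* and the others are *lower*. The blocks of a cycle have a circular order, and the *hybrid block* is the one below the hybrid vertex.

**Model and Data.** Lineages are traced towards the root. Each pair in a common edge merges at rate 1, and lineages choose parents at a hybrid vertex independently. An infinite edge lies above the root. The data are $k$ independent gene tree topologies on all samples. Our algorithm uses unrooted topologies, and our lower bounds allow rooted ones.

We write $CF(ab|cd)$ for the probability that a gene tree displays $ab|cd$. If a species tree induces $ab|cd$ with internal length $\ell$, then [3]
$$CF(ab|cd)=1-\tfrac23e^{-\ell},\qquad CF(ac|bd)=CF(ad|bc)=\tfrac13e^{-\ell}.\tag{1}$$

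**Exposure.** Our tests learn about a small blob from genes in which two samples of one block fail to pair with each other. The following quantity measures how often this happens.

Let $P,Q,P^*,R$ be the blocks of a 4-blob in circular order, and let $p,p'\in P$ be distinct samples. Take one sample from each of two other blocks. Let $d(\cdot,\cdot)$, as a function of those two blocks, be the probability that the gene tree does not display the quartet separating $p,p'$ from these two samples. Put
$$d_0=d(Q,R),\qquad d_Q=d(P^*,Q),\qquad d_R=d(P^*,R).$$

Next consider a degree-3 vertex with lower blocks $A,B$. Choose distinct samples $a,a'\in A$ and $b,b'\in B$, and an outgroup sample $o$. The unrooted gene tree on these five samples has two cherries and a middle leaf. Define two events:

- $E_A$: the middle leaf is in $A$, and $o$ forms a cherry with a sample of $B$.
- $E_B$: the middle leaf is in $B$, and $o$ forms a cherry with a sample of $A$.

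▶ **Definition 1** (Exposure). *The exposure of a 4-blob is the maximum of $d_0$ over $P,p,p'$. The exposure of a triangle is the maximum of $\mathbb P(E_A\cup E_B)$ over $a,a',b,b'$. If the required samples do not exist, the exposure is 0.*

**Assumptions.** For $0<f\le1$, $0<\gamma\le1/2$ and $\tau>0$, let $\mathcal C(n,f,\gamma,\tau)$ be the class of networks on $n$ species in which

1. every non-reticulation edge of a cycle has length at least $f$;
2. every inheritance proportion lies in $[\gamma,1-\gamma]$;
3. every small blob has exposure at least $\tau$.

We write $\phi=1-e^{-f}$, so that $f/2\le\phi\le f$. The letters $c,C$ denote positive absolute constants whose values may change.

**Statistical Tools.** If $\hat\pi$ is the frequency, in $k$ independent trials, of an event of probability $\pi$, then [11]
$$\mathbb P\big(|\sqrt{\hat\pi}-\sqrt\pi|>\eta\big)\le2e^{-k\eta^2}.\tag{2}$$
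This is Chernoff's bound combined with $\mathrm{KL}(a\|b)\ge(\sqrt a-\sqrt b)^2$ for Bernoulli laws. We also use the chain rule and data processing for the Kullback–Leibler divergence, and the inequalities $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$ [16].

## 3 Methods

Our method has the following input and output.

- **Input:** the TOB, the outgroup, $k$ unrooted gene trees, and an error level $\epsilon$.
- **Output:** the circular order and hybrid block of each 4-blob; and, for each degree-3 vertex, whether it is a triangle and, if so, its hybrid block.

### 3.1 A Sign Test for 4-Blobs

Take samples $p,q,p^*,r$ from $P,Q,P^*,R$, and define
$$w_Q=CF(p^*q|pr)-CF(pp^*|qr),\qquad w_R=CF(p^*r|pq)-CF(pp^*|qr),$$
$$I_Q=d_0-d_Q-w_Qd_R,\qquad I_R=d_0-d_R-w_Rd_Q.$$
The sign of $\min(I_Q,I_R)$ gives the distance from $P$ to the hybrid around the cycle. The qCF formulas in the proof are standard [14, 1]. What we add is a rule that holds at every parameter value, with a margin.

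▶ **Lemma 1.** *Suppose that both non-reticulation edges of a 4-blob have length at least $f$, and that $P$ contains two samples $p,p'$. Put $\Delta=\frac25g\bar g\phi^2d_0>0$. Then $d_Q,d_R\le d_0$ and $w_Q,w_R\ge\min(g,\bar g)\phi$. Moreover:*

*(a) if $P^*$ is the hybrid block, then $I_Q=I_R\ge\Delta$;*

*(b) if $R$ is the hybrid block, then $I_R=0$ and $I_Q\ge\Delta$, and symmetrically for $Q$;*

*(c) if $P$ is the hybrid block, then $\min(I_Q,I_R)\le-\Delta$.*

**Proof.** Name the blocks $A,B,C,D$ in circular order, with $A$ the hybrid block, and let $u_A,\dots,u_D$ be their cycle vertices. The edges $u_Bu_A$ and $u_Du_A$ have proportions $g,\bar g$ and lengths $h_1,h_2$. The edges $u_Bu_C$ and $u_Cu_D$ have lengths $x,y$. Put
$$X=e^{-x},\quad Y=e^{-y},\quad H_i=e^{-h_i},\quad \alpha=g(1-X),\quad\beta=\bar g(1-Y).$$

Given the parent choices at $u_A$, the cycle acts as a tree and (1) applies. A single sample from the upper block may be treated as entering at the top of the cycle. Indeed, three lineages that leave the cycle unmerged are exchangeable from then on. With one sample per block, $CF(ab|cd)$ therefore exceeds $CF(ac|bd)$ by $\alpha$, and $CF(ad|bc)$ exceeds it by $\beta$.

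The quantities $d_0,d_Q,d_R$ have a common factor $T>0$. If $P$ is lower, $T$ is $2/3$ times the probability that $p,p'$ reach the cycle unmerged. If $P$ is upper, $T$ is the probability of discordance given that the other two lineages leave the cycle unmerged. Averaging (1) over the parent choices gives the following table.

| hybrid | $(P,Q,P^*,R)$ | $d_0/T$ | $d_Q/T$ | $d_R/T$ | $w_Q$ | $w_R$ |
|---|---|---|---|---|---|---|
| $P^*$ | $(C,B,A,D)$ | $1$ | $1-\alpha$ | $1-\beta$ | $\alpha$ | $\beta$ |
| $R$ | $(B,C,D,A)$ | $g+\bar gX$ | $X$ | $g+\bar gXY$ | $\alpha$ | $\beta$ |
| $P$ | $(A,B,C,D)$ | $W$ | $W-\beta U_2$ | $W-\alpha U_1$ | $\beta$ | $\alpha$ |

Here $U_1=gH_1+\bar gY$ and $U_2=\bar gH_2+gX$. The last row comes from
$$\begin{aligned}d(B,D)/T&=g^2H_1+\bar g^2H_2+g\bar g(3-XY)=:W,\\ d(B,C)/T&=g^2H_1+\bar g^2H_2Y+g\bar g(3-X),\\ d(C,D)/T&=g^2H_1X+\bar g^2H_2+g\bar g(3-Y).\end{aligned}$$
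In each line, the three terms correspond to $p,p'$ both choosing $u_B$, both choosing $u_D$, and separating.

The table gives the claimed bounds on $d_Q,d_R,w_Q,w_R$. Since $W\le1+g\bar g\le5/4$, it also gives $T\ge\frac45d_0$.

In the first row, $I_Q=I_R=T\alpha\beta$. In the second, $I_R=0$ and $I_Q=Tg\bar g(1-X)(1-XY)$. This proves (a) and (b).

In the third row,
$$I_Q=T\beta(U_2-W+\alpha U_1),\qquad I_R=T\alpha(U_1-W+\beta U_2).$$
Put $\xi=1-X$ and $\zeta=1-Y$. Then $W=gU_1+\bar gU_2+g\bar g(\xi+\zeta+1-XY)$. Since $U_1,U_2\le1$,
$$\frac{I_Q}{\zeta}+\frac{I_R}{\xi}=Tg\bar g\big(\xi(U_1-1)+\zeta(U_2-1)-(1-XY)\big)\le-Tg\bar g\phi.$$
One of the two summands is therefore at most $-Tg\bar g\phi/2$. As $\xi,\zeta\ge\phi$, (c) follows. ◀

### 3.2 A Sign Test for Triangles

Since qCFs cannot always orient a triangle [1], we use five samples. As in D-type statistics [12, 10], we compare two patterns that are equally likely on a tree.

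Consider a triangle with top vertex $u$, hybrid vertex $w$ above block $A$, and third vertex $v$ above block $B$. The edge $uv$ has length $x$. The edges $vw$ and $uw$ have proportions $g,\bar g$ and lengths $h_1,h_2$. Again $X=e^{-x}$ and $H_i=e^{-h_i}$. Let $T_A$ be the probability that $a,a'$ reach the top of their cut edge unmerged, and define $T_B$ likewise.

▶ **Lemma 2.** *At a tree vertex, $\mathbb P(E_A)=\mathbb P(E_B)$. At a triangle with hybrid block $A$,*
$$\mathbb P(E_B)-\mathbb P(E_A)=\tfrac23\,g\bar g(1-X)^2(2+X)\,T_AT_B\ \ge\ \tfrac43\,g\bar g(1-X)^2\,\mathbb P(E_A\cup E_B).$$
*Also, $\mathbb P(E_A\cup E_B)/(T_AT_B)$ does not depend on $a,a',b,b'$.*

**Proof.** Neither event occurs if $\{a,a'\}$ or $\{b,b'\}$ is a cherry. So we may condition on both pairs reaching the blob unmerged, which has probability $T_AT_B$. The rest of the process does not depend on which samples were chosen. This gives the last claim and the bound $\mathbb P(E_A\cup E_B)\le T_AT_B$.

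If the four lineages enter a common edge unmerged, they are exchangeable from then on, and the two events are equally likely. This settles the case of a tree vertex. It also shows that genes in which $a,a'$ choose the same parent contribute nothing to the difference, because any earlier merger joins $a,a'$ or $b,b'$.

With probability $2g\bar g$, the lineages $a,a'$ separate. Say that $a$ enters $uv$ together with $b,b'$. There are four cases on this edge.

- There is no merger. The contribution is zero by exchangeability.
- The first merger joins $b,b'$. Neither event occurs.
- The only merger joins $a$ with, say, $b$. Then $a',b'$ are exchangeable above $u$, and exchanging them swaps $E_A$ and $E_B$. The contribution is zero.
- The first merger involves $a$, and a second merger follows. Then $E_B$ occurs.

Three lineages merge completely in time $x$ with probability $1-\frac32X+\frac12X^3$. The last case therefore has probability $\frac23(1-\frac32X+\frac12X^3)=\frac13(1-X)^2(2+X)$. ◀

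### 3.3 Sample Complexity

We keep at most two samples per species, which does not change any exposure. In every block we fix an *anchor* sample. An *anchored pair* consists of the anchor and another sample of its block. Hats denote estimates obtained by replacing probabilities with frequencies.

**Algorithm 1** Small Blob Sign Tests.

Set $\eta=\sqrt{\log(22n^2/\epsilon)/k}$.

*At each vertex of degree 4:*

1. Estimate the three qCFs of the four anchors. Declare the blocks paired by the smallest one to be opposite.
2. Over all blocks $P$ and anchored pairs in $P$, choose the pair with the largest $\hat d_0$. Set $\lambda=11\eta\sqrt{\hat d_0}$.
3. If $\min(\hat I_Q,\hat I_R)<-\lambda$, return $P$. If $\min(\hat I_Q,\hat I_R)>\lambda$, return $P^*$. Otherwise return $Q$ if $\hat I_Q<\hat I_R$, and $R$ if not.

*At each vertex of degree 3:*

4. For all anchored pairs in $A$ and in $B$, compute $\sqrt{\hat{\mathbb P}(E_B)}-\sqrt{\hat{\mathbb P}(E_A)}$. Let $V$ be the value of largest modulus, or 0 if there is none.
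5. Return a triangle with hybrid block $A$ if $V>2\eta$, a triangle with hybrid block $B$ if $V<-2\eta$, and a tree vertex otherwise.

The algorithm does not need to know $f$, $\gamma$ or $\tau$.

▶ **Theorem 1.** *Let $N\in\mathcal C(n,f,\gamma,\tau)$ and $0<\epsilon<1$. If*
$$k\ge\frac{4\cdot10^4\,\log(22n^2/\epsilon)}{\tau\gamma^2\phi^4},$$
*then Algorithm 1, given the true TOB, is correct at all vertices of degree 3 and 4 with probability at least $1-\epsilon$. On the retained samples it runs in $O(n^2k)$ time.*

**Proof.** With the true circular orders, each 4-blob requires at most $7n$ frequencies. The degree-3 vertices together require at most $4n^2$, because a pair of samples lies in distinct lower blocks of at most one vertex. By (2), with probability at least $1-\epsilon$, the square roots of all these frequencies, at most $11n^2$ in number, are accurate to within $\eta$. Assume that this holds. Note that $\eta\le\gamma\phi^2\sqrt\tau/200$ and $g\bar g\ge\gamma/2$.

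*4-blobs.* Each qCF has error at most $2\eta$. Since $w_Q,w_R\ge\gamma\phi>4\eta$, step 1 is correct.

Let $p_0$ be the anchor of $P$. A tree displaying $p_0p|qr$ and $p_0p'|qr$ also displays $pp'|qr$. By a union bound, some anchored pair therefore has $d_0\ge\tau/2$. The pair chosen in step 2 then satisfies
$$\sqrt{d_0}\ge\sqrt{\tau/2}-2\eta\ge0.7\sqrt\tau\ge100\eta.$$

Because $d_Q,d_R\le d_0$, each of $\hat d_0,\hat d_Q,\hat d_R$ has error at most $\eta(2\sqrt{d_0}+\eta)\le2.01\eta\sqrt{d_0}$. Each $\hat w$ has error at most $4\eta$ and modulus at most 1. So $\hat I_Q$ and $\hat I_R$ have error at most $10.1\eta\sqrt{d_0}$. On the other hand,
$$10.8\,\eta\sqrt{d_0}\le\lambda\le11.2\,\eta\sqrt{d_0},\qquad\Delta\ge\gamma\phi^2d_0/5\ge28\,\eta\sqrt{d_0}.$$
Thus a statistic equal to zero has its estimate in $[-\lambda,\lambda]$. A statistic of modulus at least $\Delta$ has its estimate outside this interval, on the correct side. By Lemma 1, step 3 is correct.

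*Degree-3 vertices.* Each value in step 4 has error at most $2\eta$. By Lemma 2, the true values are all zero at a tree vertex, so step 5 is correct there.

Suppose instead that the vertex is a triangle, say with hybrid block $A$. All true values are positive, so no estimate is below $-2\eta$. If $a$ and $a'$ have both merged with the anchor, they have merged with each other. So some anchored pair attains at least half the maximum of $T_A$, and similarly for $T_B$. By Lemma 2, these two pairs have $\sigma:=\mathbb P(E_A\cup E_B)\ge\tau/4$, and
$$\sqrt{\mathbb P(E_B)}-\sqrt{\mathbb P(E_A)}\ge\frac{\mathbb P(E_B)-\mathbb P(E_A)}{\sqrt{2\sigma}}\ge\frac{\gamma\phi^2\sqrt\tau}{3\sqrt2}>4\eta.$$
Hence $V>2\eta$.

Finally, each frequency takes $O(k)$ time with constant-time lowest common ancestor queries, after $O(nk)$ preprocessing [5]. ◀

### 3.4 Comparison with the Tree of Blobs

The following routine bound is the benchmark for our lower bounds.

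▶ **Proposition 1.** *Suppose that $N$ satisfies assumptions 1 and 2 and that all its cut edges have length at least 1. Then $k\ge32(\gamma\phi)^{-2}\log(6n^4/\epsilon)$ gene trees suffice to recover, with probability at least $1-\epsilon$, the TOB, all circular orders, and the hybrids of all blobs of degree at least five.*

**Proof.** Take one sample from each of four species. If a cut edge separates two of them from the other two, discordance has probability at most $e^{-1}$. Two qCFs are then equal, and the third exceeds them by at least $1-3/(2e)>0.44$.

Otherwise the samples lie in four distinct blocks of one blob. If none is in the hybrid block, two qCFs are equal and the third exceeds them by at least $\phi$. If one is, the computation in Lemma 1 shows that the two displayed quartets both exceed the third by at least $\gamma\phi$.

By Hoeffding's inequality, all qCFs are estimated to within $\gamma\phi/8$ with probability at least $1-\epsilon$. Declare the top two quartets displayed if the two smallest estimates differ by more than $\gamma\phi/2$, and only the top one otherwise. This recovers all displayed quartets. These determine the TOB [9], and then the circular orders and the hybrids of blobs of degree at least five [4, 8]. ◀

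## 4 Lower Bounds

### 4.1 Twins

We pair each small blob with a *twin* that has the same blocks and circular order but not the same hybrid. For lower blocks $i,j$, possibly equal, take one lineage from each and let them choose parents independently without merging. Let $\theta_{ij}$ be the expected length of the edges that both traverse.

**4-blobs.** Number the blocks $0,1,2,3$ in circular order, with 0 the upper block, and let $u_i$ be their cycle vertices. After reflection, every 4-blob has one of two shapes. The table lists the edge that carries each length.

| shape | hybrid | length $x$ | length $y$ | length $h$, proportion $\bar g$ | length $h'$, proportion $g$ |
|---|---|---|---|---|---|
| I | $u_2$ | $u_0u_1$ | $u_0u_3$ | $u_1u_2$ | $u_3u_2$ |
| II | $u_3$ | $u_0u_1$ | $u_1u_2$ | $u_0u_3$ | $u_2u_3$ |

Counting only cycle edges, the shared lengths are as follows.

| shape | $\theta_{12}$ | $\theta_{13}$ | $\theta_{23}$ | $\theta_{11}$ | $\theta_{22}$ | $\theta_{33}$ |
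|---|---|---|---|---|---|---|
| I | $\bar gx$ | $0$ | $gy$ | $x$ | $\bar g^2(x+h)+g^2(y+h')$ | $y$ |
| II | $x$ | $gx$ | $g(x+y)$ | $x$ | $x+y$ | $\bar g^2h+g^2(x+y+h')$ |

The twin of shape II is shape I with the same parameters and adjusted cut edges. We add $gx$ to the upper cut edge and $\theta^{\rm II}_{ii}-\theta^{\rm I}_{ii}-gx$ to the cut edge of lower block $i$. The twin of shape I is shape II with the opposite adjustments.

**Triangles.** In the notation of Section 3.2, a triangle has two twins. The first is a tree vertex, with the upper cut edge and the cut edges of $A$ and $B$ lengthened by
$$\ell_0=gx,\qquad\ell_A=-\log\big(g^2H_1+\bar g^2H_2+g\bar g(3-X)\big),\qquad\ell_B=-\log(g+\bar gX).$$
To first order, this is the triangle contraction of [17, Proposition 6]. The second twin is the triangle with the roles of $A$ and $B$ exchanged, with cut edges adjusted so that it has the same first twin.

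**Gadgets.** Suppose that all cycle edges have length at most $f$. Write each of these lengths as $z$ times a fixed number in $[0,1]$, so that the blob corresponds to $z=f$. We will let $g$ and $z$ be complex.

For $|g|\le2$ and small $|z|$, the arguments of the logarithms above are $1+O(|z|)$. All adjustments are therefore holomorphic and have modulus at most $c_0|z|$, for an absolute constant $c_0$.

The *gadget* of the blob consists of the cycle and an adjacent segment of length $c_0z$ on each of its cut edges. The twin's gadget carries the adjustments on these segments. So all lengths are nonnegative for real $g\in[0,1]$ and small $z\ge0$, and the two networks agree outside their gadgets.

Fix an absolute constant $f_0>0$ so small that the following holds on the bidisc $|g|\le2$, $|z|\le f_0$: the edge lengths of each gadget are holomorphic, and their moduli sum to at most $\Lambda=1/120$.

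Let $\nu_i\ge1$ lineages enter a gadget from lower block $i$, and put $\nu=\sum_i\nu_i$. Follow them through the gadget and then through an edge of length $s\in[1,\infty]$. The result is a forest of rooted topologies on the $\nu$ lineages. Let $\mu$ and $\mu'$ be its laws for a blob and a twin.

▶ **Lemma 3.** *For real $g\in[0,1]$ and $z\in[0,f_0]$, a blob and any of its twins satisfy the following.*

*(a) The shared lengths $\theta_{ij}$ of their gadgets agree up to $O(z^2)$.*

*(b) If $g\in\{0,1\}$, then $\mu=\mu'$.*

*(c) If $s=\infty$ and $\nu\le3$, then $\mu=\mu'$.*

**Proof.** For 4-blobs, (a) holds exactly by the table and the choice of adjustments. If $g\in\{0,1\}$, both gadgets are trees of the same shape with equal $\theta_{ij}$. They therefore have equal edge lengths, which gives (b).

In (c), one lineage enters from each lower block. Both laws are then the same mixture of two three-leaf species trees: $((1,2),3)$ with internal length $x$ and weight $\bar g$, and $(1,(2,3))$ with internal length $y$ and weight $g$.

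For triangles, it suffices to treat the first twin, because the second twin shares it. Omitting the common segments, the triangle has
$$\theta_{AB}=gx,\qquad\theta_{BB}=x,\qquad\theta_{AA}=g^2(x+h_1)+\bar g^2h_2.$$
The twin has $\ell_0$, $\ell_0+\ell_B$ and $\ell_0+\ell_A$, respectively. Up to $O(z^2)$, we have $\ell_B=\bar gx$ and $\ell_A=g^2h_1+\bar g^2h_2-g\bar gx$, which gives (a). For $g=0$ and $g=1$, the triple $(\ell_0,\ell_A,\ell_B)$ equals $(0,h_2,x)$ and $(x,h_1,0)$, which gives (b).

In (c), the case $\nu=2$ is trivial. For $\nu=3$, the law is determined by the probability that the two lineages from the same block are not a cherry. Condition on these two passing their common segment unmerged. Averaging (1) over parent choices, the probability is then $\frac23e^{-\ell_A}$ or $\frac23e^{-\ell_B}$ in both gadgets, according to their block. ◀

### 4.2 Every Small Blob with Short Edges Is Hard

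The next lemma turns these agreements into a bound on the divergence. Put $\psi(j)=25^je^{j^2/4}$.

▶ **Lemma 4.** *For $g\in(0,1)$, $z=f\le f_0$ and $s\in[1,\infty]$, both $\chi^2(\mu\|\mu')$ and $\chi^2(\mu'\|\mu)$ are at most*
$$f_0^{-4}\,(g\bar g)^2f^4\prod_i\psi(\nu_i).$$

The proof is in Appendix A. The idea is that $\mu-\mu'$ is divisible by $g\bar gz^2$. A crude bound for complex parameters then becomes a sharp bound for real ones, by the maximum principle.

The factor $\psi$ grows quickly, but few lineages survive a cut edge.

▶ **Lemma 5.** *Let any number of lineages enter an edge of length $t\ge1$, and let $\nu_*$ of them leave it. For $j\in\{1,2,3\}$,*
$$\mathbb E\big[\psi(\nu_*)\mathbf 1\{\nu_*\ge j\}\big]\le Ce^{-\binom j2t}.$$

This proof is also in Appendix A.

▶ **Theorem 2.** *Let $\mathcal B$ be a small blob of $N$ with inheritance proportions $g,\bar g$. Suppose that its cycle edges have length at most $f\le f_0$ and its cut edges have length at least 2. Let $N'$ be obtained by replacing $\mathcal B$ with a twin. Then, for any numbers of samples per species, the laws of one rooted gene tree topology under $N$ and $N'$ have Kullback–Leibler divergence at most $C(g\bar g)^2f^4$.*

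*Consequently, a test that tells $N$ from $N'$ with both error probabilities at most $1/3$ needs $k\ge c\,(g\bar g)^{-2}f^{-4}$ gene trees.*

**Proof.** Outside the gadgets, each cut edge of $\mathcal B$ retains length at least 1. Reveal all mergers below the gadget. They have the same law in both networks and determine the numbers $\nu_i$. These numbers are independent, because the lower blocks occupy disjoint subnetworks.

The gene tree is obtained from the revealed mergers and the forest at the top of the upper cut edge by a random procedure common to $N$ and $N'$. By the chain rule and data processing,
$$\mathrm{KL}\le\mathbb E\,\chi^2(\mu\|\mu').\tag{3}$$
Lemma 4 and Lemma 5 with $j=1$ bound this by $C(g\bar g)^2f^4$.

A test as in the statement forces total variation distance at least $1/3$ between the laws of $k$ gene trees. By Pinsker's inequality, $k\cdot\mathrm{KL}\ge2/9$. ◀

### 4.3 A Matching Lower Bound

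▶ **Theorem 3.** *Let $n\ge7$, $f\le f_0$, $\gamma\le1/2$, $\tau\le1/30$ and $\epsilon\le1/10$, and fix any numbers of samples per species. Suppose that a method is given the TOB, all circular orders, and $k$ rooted gene tree topologies. If it finds the hybrid blocks of all small blobs with probability at least $1-\epsilon$ on every network in $\mathcal C(n,f,\gamma,\tau)$, then*
$$k\ge c\,\frac{\log(n/\epsilon)}{\tau\gamma^2f^4}.$$
*This remains true for the subclass in which all cut edges have length at least 1 and all cycles are 4-blobs. It also remains true with triangles in place of 4-blobs.*

**Proof.** *Construction.* Take $M=\lfloor(n-1)/6\rfloor$ blobs, either all 4-blobs or all triangles, with cycle edges of length $f$ and with $g=\gamma$. Each blob comes in two versions: its gadget, and the gadget of a twin with a different hybrid block.

Distribute the $n-1$ ingroup species among the lower blocks, with at least two in each. Each block is a tree with edges of length 1, joined to its gadget by an edge of length $t$. We set $e^{-t}=4\tau$ for 4-blobs and $e^{-2t}=4\tau$ for triangles, so $t\ge1$. Join the gadgets, by edges of length $s$, to a fixed tree with edges of length 1 that contains the outgroup.

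The resulting $2^M$ networks have the same TOB and circular orders. For large $s$, all their cut edges have length at least 1.

*Exposure.* In a lower block, choose two samples whose paths first meet at the root of the block. They pass the edge of length $t$ unmerged with probability $e^{-t}$. At most four lineages then pass a gadget unmerged with probability at least $e^{-6\Lambda}$, after which they are exchangeable.

A 4-blob therefore has exposure at least $\frac23e^{-t-6\Lambda}>\tau$. For a triangle, as $s\to\infty$, four exchangeable lineages form a rooted caterpillar with a mixed cherry with probability tending to $4/9$. This implies $E_A\cup E_B$, and $\frac49e^{-2t-6\Lambda}>\tau$. So all $2^M$ networks lie in the class once $s$ is large.

The law of $k$ gene trees converges as $s\to\infty$. The method's guarantee therefore also holds at $s=\infty$, which we now assume.

*Divergence.* Change the version of one blob. By Lemma 3(c), only outcomes with $\nu\ge4$ contribute to (3). For a 4-blob, this requires some $\nu_i\ge2$. For a triangle, it requires both $\nu_i\ge2$ or some $\nu_i\ge3$. By Lemmas 4 and 5, the divergence per gene is at most $C\gamma^2f^4e^{-t}$ in the first case and $C\gamma^2f^4(e^{-2t}+e^{-3t})$ in the second. In both cases, and in either direction, it is at most
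$$\kappa:=C\tau\gamma^2f^4.$$

*Testing.* Fix one of the networks, $N_0$, and let $N_i$ differ from it at blob $i$. Let $G_i$ be the event that the method returns the hybrid blocks of $N_i$. Under $N_0$, the events $G_1,\dots,G_M$ are disjoint and have total probability at most $\epsilon$. So some $G_i$ has probability at most $\epsilon/M$ under $N_0$, while it has probability at least $1-\epsilon$ under $N_i$. Data processing gives
$$k\kappa\ge(1-\epsilon)\log(M/\epsilon)-\log2\ge\tfrac12\log(M/\epsilon)\ge c\log(n/\epsilon).$$
The last two steps use $M/\epsilon\ge10$ and $M\ge n/12$. ◀

Combining Theorems 1 and 3 with Proposition 1 gives the cost of the whole network.

▶ **Corollary 1.** *Take parameters as in Theorem 3, and consider the networks in $\mathcal C(n,f,\gamma,\tau)$ whose cut edges have length at least 1. The minimax number of gene tree topologies needed to recover the full rooted network topology with probability $1-\epsilon$ is $\Theta(\tau^{-1}\gamma^{-2}f^{-4}\log(n/\epsilon))$, whether or not the TOB is given. The TOB itself needs only $O(\gamma^{-2}f^{-2}\log(n/\epsilon))$.*

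With too few genes, even predictions about a single species are close to guessing.

▶ **Corollary 2.** *Take parameters as in Theorem 3. For every $k\ge1$, there is a distribution on networks in $\mathcal C(n,f,\gamma,\tau)$, all with the same TOB, with the following property. Any method using $k$ gene tree topologies misclassifies the hybrid ancestry of each ingroup species with probability at least $\frac12-C\gamma f^2\sqrt{k\tau}$.*

**Proof.** Use the triangle construction, choosing the versions independently and uniformly. Each ingroup species has hybrid ancestry in exactly one version of its blob. Condition on the other versions. At $s=\infty$, Pinsker's inequality bounds the error below by $\frac12-\sqrt{k\kappa/8}$. For sufficiently large finite $s$, the error is therefore at least $\frac12-\sqrt{k\kappa}$. ◀

## 5 Conclusions

We studied the blobs that NetCS leaves unresolved. Given the TOB, an outgroup and positive exposure, their hybrids are identifiable at every parameter value, and two sign tests find them in $O(n^2k)$ time. In this computational sense, small blobs are easy too. Statistically, they are the hardest part of the networks in Corollary 1, requiring order $f^{-4}$ genes where the TOB requires at most order $f^{-2}$. When cut edges are not short, sampling more individuals does not change the exponent.

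This does not conflict with the experiments in [8], whose end-to-end benchmark excluded 4-blobs. It does show that better TOB estimation cannot by itself make hybrid ancestry reliable when small blobs with short edges are present. The true TOB is already given in our lower bounds.

Our results have limitations. The constants are far from optimized, so the separation is an asymptotic statement, and we have not run simulations. The upper bound assumes complete, error-free gene trees and independent inheritance. The lower bounds concern topologies only. Whether the branch length information in short alignments can lower the exponent four is a natural next question.

## A Supplemental Proofs

**Proof of Lemma 4.** Let $K$ be the law of the forest when the gadget is omitted, so that all $\nu$ lineages enter the edge of length $s$ directly.

*Step 1: histories.* Order the gadget's edges so that each comes after those below it. List the mergers edge by edge, ending with those in the edge of length $s$. This list is the *history* $\omega$, and it determines the forest.

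Suppose that $\omega$ leaves $l$ lineages. For $l\le a\le\nu$, let $J_a(s)$ be the probability that $a$ lineages in one edge perform a prescribed list of $a-l$ mergers, and no others, in time $s$. Then $K(\omega)=J_\nu(s)$. We claim that
$$J_{a-1}(s)\le4\nu^2J_a(s)\qquad(l<a\le\nu).\tag{4}$$

For $s=\infty$, we have $l=1$ and the ratio is $\binom a2$. For finite $s$,
$$J_a(s)=s^{a-l}\int\exp\Big(-s\sum_{i=l}^a\tbinom i2t_i\Big)\,dt.\tag{5}$$
The integral is over the simplex $t_i\ge0$, $\sum t_i=1$, with total volume $1/(a-l)!$. Hence $J_{a-1}(s-u)\ge(1-u/s)^\nu J_{a-1}(s)$ for $0\le u\le s$.

Now condition on the time $u$ of the first merger, and keep only $u\le\nu^{-2}$. Since $s\ge1$ and $\nu\ge2$,
$$J_a(s)=\int_0^se^{-\binom a2u}J_{a-1}(s-u)\,du\ge\nu^{-2}e^{-1/2}(1-\nu^{-2})^\nu J_{a-1}(s)\ge\frac{J_{a-1}(s)}{4\nu^2}.$$
This proves (4).

*Step 2: a bound for complex parameters.* Write $\mu(\omega)$ as a sum over the numbers $j_e$ of mergers in each gadget edge $e$, and over the parent choices compatible with these mergers. Each term is a product of three kinds of factors.

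- The first is the product of the inheritance proportions chosen. Summed over the choices, its modulus is at most $(|g|+|\bar g|)^\nu\le5^\nu$.
- Each edge $e$, of length $\ell_e$, contributes an integral of the form (5). It is entire in $\ell_e$, with modulus at most $|\ell_e|^{j_e}e^{\nu^2|\ell_e|/2}/j_e!$.
- The last factor is $J_{\nu-j}(s)$, where $j=\sum_ej_e$. By (4), it is at most $(4\nu^2)^jK(\omega)$.

So $\mu(\omega)$ extends holomorphically to the bidisc. Summing over the $j_e$, and then over the histories of a forest $F$, gives
$$|\mu(F)|\le5^\nu e^{\nu^2\Lambda/2}e^{4\nu^2\Lambda}K(F)=5^\nu e^{9\nu^2\Lambda/2}K(F).\tag{6}$$

For real $g\in[0,1]$ and $z\in[0,f_0]$, the gadget contains no merger with probability at least $e^{-\nu^2\Lambda/2}$. Therefore
$$\mu(F)\ge e^{-\nu^2\Lambda/2}K(F).\tag{7}$$
Both bounds also hold for $\mu'$.

*Step 3: zeros.* Let $K_{ab}$ be the law of the forest when lineages $a,b$ merge before entering the edge of length $s$, and no others do. For real parameters, two or more mergers occur in the gadget with probability $O(z^2)$. The pair $a,b$ alone merges with probability $\theta_{ab}+O(z^2)$, where $\theta_{ab}$ is the shared length for their blocks. Thus
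$$\mu(F)=K(F)+\sum_{\{a,b\}}\theta_{ab}\big(K_{ab}(F)-K(F)\big)+O(z^2).$$

By Lemma 3(a), the function $\Phi(g,z)=\mu(F)-\mu'(F)$ and its $z$-derivative vanish at $z=0$. By Lemma 3(b), $\Phi$ vanishes at $g=0$ and $g=1$. The identity theorem extends these statements to complex parameters. Hence $\Phi/(g\bar gz^2)$ is holomorphic on the bidisc.

On the torus $|g|=2$, $|z|=f_0$, we have $|g\bar g|\ge2$. The maximum principle and (6) therefore give, for real $g\in(0,1)$ and $z=f$,
$$|\mu(F)-\mu'(F)|\le5^\nu e^{9\nu^2\Lambda/2}\,g\bar g\,(f/f_0)^2K(F).$$

Square this inequality, divide by (7), and sum over $F$. Either $\chi^2$ divergence is at most
$$25^\nu e^{19\nu^2\Lambda/2}(g\bar g)^2(f/f_0)^4.$$
There are at most three lower blocks, so $\nu^2\le3\sum_i\nu_i^2$. Since $57\Lambda/2<1/4$, the lemma follows. ◀

**Proof of Lemma 5.** We use a standard tail estimate for the coalescent (compare [15]). Let $Z_i$ be independent exponential variables with rates $\binom i2$. For $i\ge2$, the time needed to fall below $i$ lineages is stochastically at most $\sum_{r\ge i}Z_r$. Conditioning on $S=\sum_{r>i}Z_r$ gives
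$$\mathbb P(\nu_*\ge i)\le e^{-\binom i2t}\,\mathbb E\,e^{\binom i2S}=e^{-\binom i2t}\prod_{r>i}\frac{r(r-1)}{(r-i)(r+i-1)}=\binom{2i-1}{i}e^{-\binom i2t}.$$
So $\mathbb P(\nu_*\ge i)\le4^ie^{-\binom i2t}$, which also holds for $i=1$. Because $t\ge1$,
$$\mathbb E\big[\psi(\nu_*)\mathbf 1\{\nu_*\ge j\}\big]\le e^{-\binom j2t}\sum_{i\ge j}100^i\exp\Big(\tfrac{i^2}4-\tbinom i2+\tbinom j2\Big).$$
The series converges, and for $j\le3$ it is bounded by an absolute constant. ◀
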